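# Finding Local Solutions of Set Optimization Problems with Polynomial Smoothed Complexity: Strongly Convex Finite Families and Images with Many Minimal Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the work needed to improve a given point to a local solution of an unconstrained set optimization problem under the lower set less relation. We first consider objective maps given by $p$ strongly convex vector-valued functions on $\mathbb R^n$ with Lipschitz Jacobians and Hessians. The task is NP-hard, even for quadratic functions and two criteria. We propose a Newton method with exchange steps and prove that its smoothed complexity is polynomial. Fix the initial point, and then add to each function an independent Gaussian affine perturbation of size $\sigma$. With probability at least $1-\eta$, after $T+\lceil\log_2\log_2(1/\varepsilon)\rceil$ iterations the method is within $\varepsilon$ of a strict local solution of the perturbed problem that dominates the initial point. Here $T$ is polynomial in $n$, $p$, the bounds on the data, $1/\sigma$ and $1/\eta$. No regularity is assumed, and the partition set is never enumerated.

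We then drop convexity and finiteness. We assume instead a bounded level set on which no image can be approximated, in the set order, by fewer than $3n$ of its points. The perturbation is now a small Gaussian one that is independent across well-separated scenarios. With high probability, a first-order variant of the method stops at the centre of a ball of *exact* local solutions, which dominate the initial point up to a prescribed tolerance. For a fixed number of criteria, its expected number of scalar minimizations over the scenario set is polynomial. Finally, we show that improving a point to a global solution remains hard after perturbation.

## 1. Introduction

A set optimization problem asks to

$$\text{minimize } F(x)\quad\text{over } x\in\mathbb R^n,$$

where each $F(x)$ is a subset of $\mathbb R^m$. In the set approach, two decisions are compared through a preorder on their images [16]. A principal source of such problems is vector optimization under uncertainty, where $F(x)=\{f^z(x):z\in Z\}$ collects the outcomes of $x$ over a scenario set $Z$. We refer to [15] for the theory and its applications.

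The methods closest to this work form three groups.

1. *Derivative-free methods and vectorization schemes* [9, 13] admit general images. The scheme of Eichfelder et al. [9] approximates the solution set through multiobjective problems, and it is exact for several classes of maps.

2. *First-order methods* for finite $Z$ began with the steepest descent method of Bouza et al. [5], whose convergence theorem concerns regular accumulation points. Conjugate gradient and proximal gradient methods followed [21, 22]. Raushan et al. [21] report convergence without regularity and a rate $O(1/\sqrt k)$.

3. *Second-order methods* were introduced by Ghosh et al. [10] for finitely many strongly convex functions, with a quasi-Newton variant in [11]. Their superlinear and quadratic rates are asymptotic and presuppose a regular limit.

A point is regular if its weakly minimal outcomes are minimal and the number of minimal outcomes is constant nearby. The results in the third group bound neither the size of this neighbourhood nor the time needed to reach it. Moreover, the directions in the last two groups are defined by minimization over a partition set, which can be exponentially large. It has therefore remained unclear whether a Newton method can solve set optimization problems efficiently.

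We study the task that a descent method is meant to perform:

> Given $x_0$, find a local solution $\bar x$ with $F(\bar x)\preceq^l F(x_0)$.

The domination requirement matters. Without it, one can minimize a fixed weighted sum in each scenario and keep the best minimizer, which ignores all outcomes but one. Our results are as follows.

- **Finite strongly convex families (Theorem 4.4).** Let the Jacobians and Hessians be Lipschitz, and let $x_0$ be fixed before the functions receive independent Gaussian affine perturbations. With high probability, polynomially many steps lead to a region of quadratic convergence to a strict local solution that dominates $x_0$. The ordering cone is any closed, convex, pointed and solid cone.

- **Images with many minimal elements (Theorem 5.5).** Let $Z$ be compact and the functions smooth, possibly nonconvex. Suppose that, on a bounded level set, at least $3n$ points are needed to approximate each image in the set order. After a suitable small Gaussian perturbation, with high probability, a first-order method finds a ball of exact local solutions that dominate $x_0$ up to a tolerance. For fixed $m$, its expected number of scalar minimizations over $Z$ is polynomial.

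- **Limits (Proposition 6.1).** Without perturbation, the task is NP-hard. With global solutions in place of local ones, it stays hard under perturbation.

To our knowledge, these are the first smoothed complexity bounds in set optimization.

Smoothed analysis is due to Spielman and Teng [23], and we use it in the high-probability form of Beier and Vöcking [2]. It has been applied to local search [1] and, by Cortild and Cartis [6], to scalar Newton-type methods under random quadratic perturbations.

Several of our tools have earlier sources.

- The smoothing is Nesterov's [18]. The resulting merit function resembles the sums of minima in [7, 25], and nearly active pieces of such functions are used in [19].
- The exchange step is modelled on Hartigan's method for $k$-means [12, 24].
- Gaussian estimates near the boundary of a convex set are used in [3, 8].
- Random restarts at points of small gradient appear in [14], and the near-flatness of convex functions at random points in [17].

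The two new ingredients are Lemmas 4.3 and 5.4. The first shows that a nearly tied point at which the method stalls forces $2n$ random coincidences, while a point has only $n$ coordinates. The second shows that, at almost all points in the sense of volume, a large perturbed image changes at first order in every direction.

Section 2 fixes the terminology. Section 3 proves two verifiable sufficient optimality conditions. Section 4 presents and analyzes the Newton method, and Section 5 treats images with many minimal elements. Section 6 gives the hard instances, and Section 7 concludes.

## 2. Preliminaries and Definitions

The following notation is used.

- $[p]=\{1,\dots,p\}$, and $\mathbf i_1,\dots,\mathbf i_n$ are the coordinate vectors of $\mathbb R^n$.
- $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathcal B(x,r)$ is a closed ball.
- For $f:\mathbb R^n\to\mathbb R^m$, the $n\times m$ matrix $\nabla f(x)$ satisfies $\nabla f(x)\lambda=\nabla(\lambda^\top f)(x)$.
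- $K\subset\mathbb R^m$ is a closed, convex, pointed and solid cone with dual cone $K^*$. We write $y\preceq y'$ if $y'-y\in K$.
- $\operatorname{Min}(A,K)$ is the set of minimal elements of $A$. For compact $A$, one has $A\subseteq\operatorname{Min}(A,K)+K$.
- $e\in\operatorname{int}K$ is fixed, and $K_e^*=\{\lambda\in K^*:\lambda^\top e=1\}$. We scale $e$ so that $K_e^*\subseteq\mathcal B(0,1)$. For $K=\mathbb R^m_+$, the vector $e=(1,\dots,1)^\top$ will do.
- Coordinates are chosen so that the initial point is $x_0=0$.

**Definition 2.1** (Gerstewitz function [15]). For $y\in\mathbb R^m$,
$$\Psi_e(y)=\min\{t:y\preceq te\}=\max_{\lambda\in K_e^*}\lambda^\top y .$$

With our scaling, $\Psi_e$ is $1$-Lipschitz and $y\preceq\|y\|e$.

**Definition 2.2** (Lower set less relations [16]). We write $A\preceq^lA'$ if $A'\subseteq A+K$, and $A\prec^lA'$ if $A'\subseteq A+\operatorname{int}K$.

The problem under study is
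$$\preceq^l\text{-}\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\{f^z(x):z\in Z\}.\tag{SOP}$$
Here $Z$ is a compact metric space, and $f^z(x)$ and $\nabla f^z(x)$ are continuous in $(x,z)$.

**Definition 2.3** (Solutions). A point $\bar x\in U$ is *weakly minimal on $U$* if no $x\in U$ satisfies $F(x)\prec^lF(\bar x)$. It is *strictly minimal on $U$* if no $x\in U\setminus\{\bar x\}$ satisfies $F(x)\preceq^lF(\bar x)$. The solution is *local* if $U$ is a neighbourhood of $\bar x$, and *global* if $U=\mathbb R^n$.

Since the images are compact, strict minimality implies weak minimality.

**Assumption 2.4** (with constant $L\ge1$). We have $Z=[p]$ and $\|e\|\le L$. Each $f^i$ is twice continuously differentiable and satisfies:

1. $\|f^i(0)\|\le L$, $\|\nabla f^i(0)\|\le L$, and $\nabla f^i$ is $L$-Lipschitz.
2. For every $\lambda\in K_e^*$, the Hessian of $\lambda^\top f^i$ is $L$-Lipschitz and has all eigenvalues at least $1/L$.

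The eigenvalue bound is the strong $K$-convexity of [10]. Under this assumption, we put
$$X=\mathcal B(0,5L^2),\qquad G=6L^3,\tag{1}$$
so that $\|\nabla f^i\|\le G$ on $X$. For $\lambda\in K_e^*$, strong convexity gives
$$\lambda^\top f^i(x)\ge-L-L\|x\|+\frac{\|x\|^2}{2L}\ge-L-\frac{L^3}2.\tag{2}$$
If $F(x)\preceq^lF(0)$, the left side is at most $L$ for some $i$. Hence
$$F(x)\preceq^lF(0)\ \Longrightarrow\ \|x\|\le4L^2.\tag{3}$$

We also need three elementary estimates.

**Lemma 2.5.** *Let $c\sim N(0,\sigma^2I_n)$ and $t>0$.*

*(i) $\mathbb P(\|c-y\|\le t)\le(t/\sigma)^n$ for every $y\in\mathbb R^n$.*

*(ii) $\mathbb P(0<\operatorname{dist}(c,A)\le t)\le nt/\sigma$ for every compact convex set $A$.*

*(iii) Every subset of a ball of radius $R\ge t$ in $\mathbb R^n$ contains a $t$-net of at most $(3R/t)^n$ points.*

*Proof.* A coordinate of $c$ lies in a given set of length $2t$ with probability at most $t/\sigma$. This proves (i).

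For (ii), let $A_0=A$ and $A_k=A_{k-1}+[-t,t]\mathbf i_k$. The event implies that $c\in A_k\setminus A_{k-1}$ for some $k\in[n]$. By convexity, each line parallel to $\mathbf i_k$ meets this difference in a set of length at most $2t$.

Part (iii) is the usual volume bound for a maximal $t$-separated set. ∎

## 3. Optimality Conditions

We derive two sufficient conditions for strict local minimality. Each is checked at a single point and tolerates a nonzero residual.

The first uses strong convexity. For $Z=[p]$, define the *margin* of the index $i$ by
$$\mu_i(x)=\min_{i'\ne i}\Psi_e\big(f^{i'}(x)-f^i(x)\big),$$
where $\min\emptyset=+\infty$.

**Proposition 3.1.** *Let Assumption 2.4 hold, and let $\|x\|\le4L^2$ and $0<t\le1$. Let $J\subseteq[p]$, and let $\lambda_i\in K^*$, $i\in J$, satisfy $\sum_{i\in J}\lambda_i^\top e=1$. Put $\varphi=\sum_{i\in J}\lambda_i^\top f^i$, and suppose that*
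$$\mu_i(x)\ge t\quad(i\in J),\qquad\|\nabla\varphi(x)\|\le\frac t{8GL}.$$
*Then the minimizer $\bar x$ of $\varphi$ is strictly minimal on $\mathcal B(\bar x,t/(2G))$. The Newton iterates $y_k$ for $\varphi$, started at $y_0=x$, satisfy*
$$\|y_{k+1}-\bar x\|\le\tfrac12L^2\|y_k-\bar x\|^2,\qquad\|y_k-\bar x\|\le\min\Big\{\frac t{8G},\,2^{-2^k}\Big\}.\tag{4}$$

*Proof.* The function $\varphi$ is a convex combination of functions $\lambda^\top f^i$ with $\lambda\in K_e^*$. Its Hessian is therefore $L$-Lipschitz, with eigenvalues at least $1/L$. This gives
$$\|x-\bar x\|\le L\|\nabla\varphi(x)\|\le \frac t{8G},$$
as well as the classical Newton estimate, which is the first inequality in (4). Since $L^2t/(8G)\le1/2$, the second follows by induction.

Let $\|y-\bar x\|\le t/(2G)$ and $F(y)\preceq^lF(\bar x)$. Then $\|y-x\|\le5t/(8G)$, so $y$ and $\bar x$ lie in $X$. For $i\in J$ and $i'\ne i$,
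$$\Psi_e\big(f^{i'}(y)-f^i(\bar x)\big)\ge t-\tfrac58t-\tfrac18t>0.$$
Thus the element of $F(y)$ that dominates $f^i(\bar x)$ must be $f^i(y)$. It follows that $\varphi(y)\le\varphi(\bar x)$, and so $y=\bar x$. ∎

Next we construct the merit function used by both algorithms. For the rest of this section, Assumption 2.4 is not needed. We fix:

- a closed ball $X$ on which $\|\nabla f^z\|\le G$ and $\nabla f^z$ is $L$-Lipschitz for all $z$, where $G\ge1$;
- reference points $r_1,\dots,r_q\in\mathbb R^m$ with pairwise distances at most $D$, where $D\ge1$;
- a number $\tau\in(0,1]$.

Set
$$\kappa=\frac\tau{qD},\qquad\ell=L+\frac{(q+1)G^2}\tau,\qquad\Omega=\Big\{\omega\in\mathbb R^q:\omega_j\ge\kappa,\ \sum_j\omega_j=1\Big\},$$
and define
$$\psi(y)=\max_{\lambda\in K_e^*}\Big\{\lambda^\top y-\frac\tau2\|\lambda\|^2\Big\},\qquad S(g)=\max_{\omega\in\Omega}\Big\{\omega^\top g-\frac\tau2\|\omega\|^2\Big\}.$$

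The gradients of $\psi$ and $S$ are the projections of $y/\tau$ onto $K_e^*$ and of $g/\tau$ onto $\Omega$. Both are $(1/\tau)$-Lipschitz. The definitions give
$$\Psi_e-\tfrac\tau2\le\psi\le\Psi_e,\qquad\psi(y')-\psi(y)\le\Psi_e(y'-y),\tag{5}$$
$$\psi(y+te)=\psi(y)+t,\qquad S(g+t\mathbf 1)=S(g)+t,\tag{6}$$
$$\|\nabla S(g)-\nabla S(g')\|_1\le\frac q\tau\|g-g'\|_\infty.\tag{7}$$
Also, $S$ is nondecreasing in each variable and is $1$-Lipschitz for $\|\cdot\|_\infty$.

For $z\in Z$, $j\in[q]$ and an *assignment* $a\in Z^q$, let
$$h_{z,j}(x)=\psi(f^z(x)-r_j),\qquad g_j(x)=\min_{z\in Z}h_{z,j}(x),$$
$$H_a=S(h_{a_1,1},\dots,h_{a_q,q}),\qquad H=S(g_1,\dots,g_q).$$

Let $a_j(x)$ attain the minimum in $g_j(x)$. Ties are broken by a fixed Borel rule that depends only on the set of minimizers, such as the smallest index when $Z=[p]$. We write
$$v_j(x)=\nabla h_{a_j(x),j}(x),\qquad\omega(x)=\nabla S(g_1(x),\dots,g_q(x)),$$
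$$v(x)=\sum_j\omega_j(x)v_j(x)=\nabla H_{a(x)}(x).$$
Finally, put
$$\theta(x)=\max_j\min_z\Psi_e(f^z(x)-r_j).$$
Thus $\theta(x)<0$ means that $F(x)\prec^l\{r_1,\dots,r_q\}$.

**Lemma 3.2.**

*(i) If $F(x')\preceq^lF(x)+te$, then $g_j(x')\le g_j(x)+t$ for all $j$.*

*(ii) $\theta-2\tau\le H\le\theta$.*

*(iii) On $X$, the functions $h_{z,j}$, $g_j$, $H_a$, $H$ and $\theta$ are $G$-Lipschitz. The gradient $\nabla h_{z,j}$ is $(L+G^2/\tau)$-Lipschitz, and $\nabla H_a$ is $\ell$-Lipschitz.*

*(iv) For $x,x'\in X$ and $a\in Z^q$,*
$$H(x')\le H_a(x)+\nabla H_a(x)^\top(x'-x)+\tfrac\ell2\|x'-x\|^2.$$

*Proof.* Part (i) follows from (5).

For (ii), we have $H\le\max_jg_j\le\theta$. Conversely, $|g_j-g_{j'}|\le D$. Choose $\omega\in\Omega$ with weight $\kappa$ on every index except one that maximizes $g_j$. This gives
$$H\ge\max_jg_j-q\kappa D-\tfrac\tau2\ge\theta-2\tau.$$

Part (iii) follows from the chain rule and (7). Part (iv) follows from (iii) and $H\le H_a$. ∎

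The second optimality condition involves two further quantities:
$$W(y)=\min_{\|u\|=1}\Big(\sum_j(v_j(y)^\top u)^2\Big)^{1/2},$$
$$E_\beta(y)=\sum_{j=1}^q\sum_{k=1}^n\big[\ell\beta^2+2g_j(y)-g_j(y+\beta\mathbf i_k)-g_j(y-\beta\mathbf i_k)\big].$$
The first is a smallest singular value. The second measures how far the $g_j$ are from being affine near $y$.

**Proposition 3.3.** *Let $\alpha,\beta>0$ satisfy $\ell\beta\le\alpha$ and $\mathcal B(y,\beta)\subseteq X$. Then $E_\beta(y)\ge0$. Suppose further that*
$$\|v(y)\|\le\alpha,\qquad W(y)\ge\frac{3\sqrt q\,\alpha}\kappa,\qquad E_\beta(y)\le\frac{\alpha\beta}{4\sqrt n}.\tag{8}$$
*Then, for all $x,x'$ in $U=\mathcal B(y,\beta/(2\sqrt n))$ and all $t\in\mathbb R$,*
$$F(x')\preceq^lF(x)+te\ \Longrightarrow\ t\ge\alpha\|x'-x\|.\tag{9}$$
*In particular, every point of $U$ is strictly minimal on $U$.*

*Proof.* Write $v_j=v_j(y)$, and for $\|u\|\le\beta$ put
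$$\phi_j(u)=\tfrac\ell2\|u\|^2+g_j(y)+v_j^\top u-g_j(y+u).$$
By Lemma 3.2(iii), $\phi_j$ is a maximum of convex functions. It is nonnegative, because $g_j\le h_{a_j(y),j}$ with equality at $y$. Moreover,
$$E_\beta(y)=\sum_{j,k}\big[\phi_j(\beta\mathbf i_k)+\phi_j(-\beta\mathbf i_k)\big]\ge0.$$

Hence $0\le\phi_j\le E_\beta(y)$ on the convex hull of the points $\pm\beta\mathbf i_k$, which contains $\mathcal B(0,\beta/\sqrt n)$. On the concentric ball of half that radius, the convex function $\phi_j$ is therefore Lipschitz with constant $2\sqrt nE_\beta(y)/\beta\le\alpha/2$. The term $\frac\ell2\|u\|^2$ is also $(\alpha/2)$-Lipschitz there. Consequently,
$$g_j(x')-g_j(x)\ge v_j^\top(x'-x)-\alpha\|x'-x\|\qquad(x,x'\in U).\tag{10}$$

We claim that every unit vector $u$ satisfies $v_j^\top u\ge2\alpha$ for some $j$. By (8), some $j_0$ has $|v_{j_0}^\top u|\ge3\alpha/\kappa$. If the claim fails, then $v_{j_0}^\top u\le-3\alpha/\kappa$. Since $\omega_{j_0}(y)\ge\kappa$, we obtain $v(y)^\top u<2\alpha-3\alpha$. This contradicts $\|v(y)\|\le\alpha$.

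By the claim and (10), some $j$ satisfies $g_j(x')-g_j(x)\ge\alpha\|x'-x\|$. Lemma 3.2(i) now gives (9). ∎

## 4. Newton Method and Its Smoothed Analysis

Throughout this section, Assumption 2.4 holds. The merit function is built with $X$ and $G$ from (1), and with
$$q=p,\qquad r_j=f^j(0),\qquad D=2L.$$

Let $\mathcal N(x)$ be the set of assignments that differ from $a(x)$ in at most one position. It has at most $p^2$ elements and takes the place of the partition set. Define the *predicted decrease* and the *gap* by
$$\Delta(x)=\max_{a\in\mathcal N(x)}\Big\{H(x)-H_a(x)+\frac{\|\nabla H_a(x)\|^2}{2\ell}\Big\},\tag{11}$$
$$\gamma(x)=\min\{h_{i,j}(x)-g_j(x):j\in[p],\ i\ne a_j(x)\}.$$
The choice $a=a(x)$ shows that $\|v(x)\|^2\le2\ell\Delta(x)$.

The method decreases $H$ until $\Delta$ is small. It then freezes the multipliers and switches to Newton steps.

---

**Algorithm 1. Newton method with exchange steps for (SOP)**

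*Step 1.* **Inputs.** Provide $F$ satisfying Assumption 2.4 with constant $L$, and numbers $0<t\le\tau\le1$. Set $\Delta_0=t^2/(128\ell G^2L^2)$.

*Step 2.* **Initialization.** Let $I=\{i:f^i(0)\in\operatorname{Min}(F(0),K)\}$. Find the element $v_0$ of least norm in
$$\operatorname{conv}\{\nabla f^i(0)\lambda:i\in I,\ \lambda\in K_e^*\}.$$
- If $v_0=0$ and $\mu_i(0)\ge t$ for all $i\in I$, return $\bar x=0$.
- Otherwise, if $\|v_0\|^2<6L\tau$, report failure.
- Otherwise, set $x_1=-v_0/L$ and $k=1$.

*Step 3.* **Best exchange.** Compute $\Delta(x_k)$ and a maximizer $a^k$ in (11).

*Step 4.* **Update.** If $\Delta(x_k)>\Delta_0$, set $x_{k+1}=x_k-\nabla H_{a^k}(x_k)/\ell$, increase $k$ by one and go to Step 3.

*Step 5.* **Test and freeze.** If $\gamma(x_k)<t$, report failure. Otherwise, put
$$\lambda_i=\sum_{j:\,a_j(x_k)=i}\omega_j(x_k)\nabla\psi(f^i(x_k)-r_j),\qquad\varphi=\sum_i\lambda_i^\top f^i.$$

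*Step 6.* **Newton steps.** Starting from $y_0=x_k$, iterate
$$y_{l+1}=y_l-\nabla^2\varphi(y_l)^{-1}\nabla\varphi(y_l).$$

---

**Remark 1.** Step 2 is a single convex program, and it is a quadratic program when $K=\mathbb R^m_+$. Step 3 needs one evaluation of the $f^i$ and their Jacobians, and at most $p^2$ projections onto each of $K_e^*$ and the simplex $\Omega$. Each Newton step solves one linear system.

### 4.1. Convergence analysis

We first show that the algorithm is correct whenever it does not report failure.

**Theorem 4.1.** *Algorithm 1 performs at most $G/\Delta_0$ updates in Step 4. Unless it reports failure, it determines a point $\bar x$ that is strictly minimal on $\mathcal B(\bar x,t/(2G))$ and satisfies $F(\bar x)\preceq^lF(0)$. Either $\bar x=0$ is returned in Step 2, or the iterates of Step 6 converge to $\bar x$ as in (4). In the latter case, every iterate $x$ from $x_1$ onward satisfies $F(x)\prec^lF(0)$.*

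*Proof.* If $0$ is returned in Step 2, apply Proposition 3.1 at $x=0$ with the multipliers that represent $v_0=0$.

Now suppose that $x_1$ is formed. By the projection inequality, $v_0^\top\nabla f^i(0)\lambda\ge\|v_0\|^2$ for $i\in I$ and $\lambda\in K_e^*$. Hence
$$\lambda^\top\big(f^i(x_1)-f^i(0)\big)\le-\frac{\|v_0\|^2}{2L}\le-3\tau.$$
Every $r_j$ is dominated by some $f^i(0)$ with $i\in I$. Thus $H(x_1)\le\theta(x_1)\le-3\tau$.

Suppose that $H(x_k)\le-3\tau$. Then $\theta(x_k)\le-\tau$ by Lemma 3.2(ii). So $F(x_k)\prec^lF(0)$, and $\|x_k\|\le4L^2$ by (3). An update has length at most $G/\ell\le1$ and therefore stays in $X$. Lemma 3.2(iv) gives
$$H(x_{k+1})\le H(x_k)-\Delta(x_k)<H(x_k)-\Delta_0.$$
By (2) and Lemma 3.2(ii), $H\ge-2L-L^3/2-2\ge-G$. The bound on the number of updates follows.

At Step 5, we have
$$\|\nabla\varphi(x_k)\|=\|v(x_k)\|\le\sqrt{2\ell\Delta_0}=\frac t{8GL}.$$
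By (5), each assigned index $i=a_j(x_k)$ satisfies $\mu_i(x_k)\ge\gamma(x_k)\ge t$. Thus Proposition 3.1 applies, with $J$ the set of assigned indices. By (4), the Newton iterates and their limit lie within $t/(4G)$ of $x_k$. At all these points, $\theta\le-\tau+t/4<0$. ∎

It remains to show that failure is unlikely. There are $p^p$ assignments, so a direct union bound over them is too weak. The next two lemmas avoid it. Put
$$C=18\ell/\kappa^2.$$

**Lemma 4.2.** *For $x\in X$ and $i,j\in[p]$,*
$$\|\nabla h_{i,j}(x)-v_j(x)\|^2\le C\big(h_{i,j}(x)-g_j(x)+\Delta(x)\big).$$

*Proof.* All functions are evaluated at $x$. Let $d=h_{i,j}-g_j\ge0$. Let $a'$ be obtained from $a(x)$ by putting $i$ in position $j$, and let $\omega'=\nabla S(h_{a'_1,1},\dots,h_{a'_p,p})$. Then
$$\omega'_j(\nabla h_{i,j}-v_j)=\nabla H_{a'}-v-\sum_l(\omega'_l-\omega_l)v_l.$$

Since $H_{a'}-H\le d$, definition (11) bounds both $\|\nabla H_{a'}\|$ and $\|v\|$ by $\sqrt{2\ell(d+\Delta)}$. By (7),
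$$\|\omega'-\omega\|_1\le\min\{2,qd/\tau\}\le\sqrt{2qd/\tau}.$$
So the last sum has norm at most $G\sqrt{2qd/\tau}\le\sqrt{2\ell d}$. As $\omega'_j\ge\kappa$, the result follows. ∎

Thus, where no exchange is profitable, nearly tied pieces have nearly equal gradients. This lets us move from a stalled point to any nearby point, even if many entries of the assignment change.

**Lemma 4.3.** *Let $\xi=\sqrt{Ct}$ and $\nu=\xi/C$. Suppose that $x\in X$ satisfies $\Delta(x)\le t$ and $\gamma(x)\le t$. Then every $x'\in X$ with $\|x'-x\|\le\nu$ satisfies:*

*(a) $\|\nabla h_{i,j}(x')-\nabla h_{i',j}(x')\|\le2\xi$ for some $j$ and some $i\ne i'$;*

*(b) $\|v(x')\|\le3\xi$.*

*Proof.* Since $C\ge18\ell$, we have $\ell\nu\le\xi/18$ and $\sqrt{2\ell t}\le\xi/3$.

For (a), take $(i,j)$ attaining $\gamma(x)$, and let $i'=a_j(x)$. By Lemma 4.2, the two gradients differ at $x$ by at most $\sqrt2\,\xi$. At $x'$, they differ by at most $\sqrt2\,\xi+2\ell\nu\le2\xi$.

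For (b), fix $j$. Consider the function $d=h_{a_j(x'),j}-h_{a_j(x),j}$, and let $s=\|\nabla d(x)\|$. Since $d(x')\le0$ and $\nabla d$ is $2\ell$-Lipschitz, we have $d(x)\le s\nu+\ell\nu^2$. Lemma 4.2 yields
$$s^2\le C(s\nu+\ell\nu^2+t)\le s\xi+2\xi^2.$$
Hence $s\le2\xi$, and therefore
$$\|v_j(x')-v_j(x)\|\le2\xi+(L+G^2/\tau)\nu.$$
By (7), $\|\omega(x')-\omega(x)\|_1\le qG\nu/\tau$. Combining these bounds gives
$$\|v(x')\|\le\|v(x)\|+2\xi+\ell\nu\le\sqrt{2\ell t}+2\xi+\ell\nu\le3\xi.\qquad∎$$

### 4.2. Smoothed complexity

We can now prove the first main theorem.

**Theorem 4.4.** *Let $\bar f^1,\dots,\bar f^p$ satisfy Assumption 2.4 with constant $\Lambda$, and let $\sigma,\eta\in(0,1]$. Let $F$ be given by*
$$f^i(x)=\bar f^i(x)+(b_i+c_i^\top x)e,$$
*where the $(b_i,c_i)\sim N(0,\sigma^2I_{n+1})$ are independent. Run Algorithm 1 with*
$$L=\Lambda\Big(1+2\sqrt{\frac{p(n+1)}\eta}\Big),\qquad\tau=\frac1{6L}\Big(\frac{\eta\sigma}{4np}\Big)^2,\qquad t=\frac1C\Big(\frac{\eta\sigma^2}{360L^2Cp^4}\Big)^2.$$
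*The number $T=1+G/\Delta_0$ is bounded by a universal polynomial in $n$, $p$, $\Lambda$, $1/\sigma$ and $1/\eta$. With probability at least $1-\eta$, there is a point $\bar x$ such that:*

*(i) $F(\bar x)\preceq^lF(0)$, and $\bar x$ is strictly minimal on $\mathcal B(\bar x,1/T)$;*

*(ii) the algorithm returns $\bar x$ or converges to it Q-quadratically;*

*(iii) for every $\varepsilon\in(0,1/4]$, it is within $\varepsilon$ of $\bar x$ after at most*
$$T+\lceil\log_2\log_2(1/\varepsilon)\rceil$$
*iterations.*

*Proof.* The constants are deterministic and are defined in the order $L,G,\tau,\kappa,\ell,C,t,\Delta_0$. Each of them, and its reciprocal, is polynomially bounded. Also, $t\le1/C\le\tau\le1$ and $t/(2G)\ge1/T$.

By Theorem 4.1, it suffices to exclude the following four events. We show that each has probability at most $\eta/4$. Write $c_i=\bar c+\tilde c_i$, where $\bar c=\frac1p\sum_ic_i$. Then $\bar c\sim N(0,\sigma^2I_n/p)$ is independent of $(b,\tilde c)$.

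*(1) Assumption 2.4 fails with constant $L$.* This requires $\sum_i\|(b_i,c_i)\|^2>4p(n+1)/\eta$. Markov's inequality gives the bound.

*(2) Some $i\in I$ has $\mu_i(0)<t$.* Minimality gives $\mu_i(0)\ge0$. Hence, for some $i'\ne i$,
$$0\le\Psi_e\big(\bar f^{i'}(0)-\bar f^i(0)\big)+b_{i'}-b_i<t.$$
The probability that this holds for some pair is at most $p^2t/\sigma\le\eta/4$.

*(3) $0<\|v_0\|^2<6L\tau$.* The set $I$ depends only on $b$, and $\nabla f^i(0)\lambda=\nabla\bar f^i(0)\lambda+c_i$ for $\lambda\in K_e^*$. So $\|v_0\|$ is the distance from $-\bar c$ to a compact convex set determined by $(b,\tilde c)$. By Lemma 2.5(ii), the probability is at most $n\sqrt p\,\sqrt{6L\tau}/\sigma\le\eta/4$.

*(4) Assumption 2.4 holds, and some $x\in X$ has $\Delta(x)\le t$ and $\gamma(x)\le t$.* Since $\Delta_0\le t$, this covers failure in Step 5. Take $\xi$ and $\nu$ from Lemma 4.3, and fix a $\nu$-net of $X$ with at most $(15L^2/\nu)^n$ points. On the present event, some net point satisfies both (a) and (b).

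Fix a net point $x'$. By (6),
$$h_{i,j}(x)=\psi\big(\bar f^i(x)+b_ie-r_j\big)+c_i^\top x,$$
and $r_j$ depends only on $b$. Thus event (a) depends only on $(b,\tilde c)$. Given $b$, it requires some $c_i-c_{i'}$ to lie in a prescribed ball of radius $2\xi$, and there are at most $p^3$ triples $(i,i',j)$. By Lemma 2.5(i), its probability is at most $p^3(2\xi/\sigma)^n$.

Changing $\bar c$ adds the same linear function to every $h_{i,j}$. By (6), this alters neither $a(x')$ nor $\omega(x')$. Since the weights sum to one, $v(x')-\bar c$ is a function of $(b,\tilde c)$. Given $(b,\tilde c)$, event (b) therefore has probability at most $(3\xi\sqrt p/\sigma)^n$.

Summing over the net, and using $\nu=\xi/C$, we obtain the bound
$$p^3\Big(\frac{15L^2}\nu\cdot\frac{2\xi}\sigma\cdot\frac{3\xi\sqrt p}\sigma\Big)^n=p^3\Big(\frac{90L^2C\sqrt p\,\xi}{\sigma^2}\Big)^n=p^3\Big(\frac\eta{4p^{7/2}}\Big)^n\le\frac\eta4.\qquad∎$$

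**Remark 2.** Only a perturbation along $e$ is required. Suppose instead that all $m(n+1)$ coefficients of each affine perturbation are independent $N(0,\sigma^2)$ variables. The components along $e$ and orthogonal to $e$ are then independent. The latter is polynomially bounded with high probability and can be absorbed into $\bar f^i$. The theorem then applies with $\sigma/\|e\|$ in place of $\sigma$.

## 5. Exact Termination for Images with Many Minimal Elements

We now allow any compact scenario set and nonconvex functions. If the images are large enough, no limiting process is needed.

Let $\bar F(x)=\{\bar f^z(x):z\in Z\}$ be the unperturbed map. For $\zeta>0$, define
$$w_\zeta(x)=\min\{|A|:A\subseteq\bar F(x),\ A\preceq^l\bar F(x)+\zeta e\}.$$
This is an additive version of the size of an approximate Pareto set [20]. It is also a stable counterpart of the cardinality $w(x)=|\operatorname{Min}(\bar F(x),K)|$ used in [5, 10].

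**Assumption 5.1** (Data). There are $\Lambda\ge1$ and $\zeta\in(0,1]$ such that:

1. $\|e\|$, $\|\bar f^z(0)\|$ and $\|\nabla\bar f^z(0)\|$ are at most $\Lambda$, and each $\nabla\bar f^z$ is $\Lambda$-Lipschitz.
2. The level set $\mathcal L=\{x:\bar F(x)\preceq^l\bar F(0)+e\}$ lies in $\mathcal B(0,\Lambda)$.
3. $w_\zeta(x)\ge3n$ for all $x\in\mathcal L$.

**Assumption 5.2** (Perturbation). The map $F$ is given by
$$f^z(x)=\bar f^z(x)+\big(b(z)+c(z)^\top x\big)e.$$
The process $b$ and the $n$ coordinates of $c$ are independent copies of a centred Gaussian process on $Z$ with continuous paths. This process has variance $\sigma^2\in(0,1]$ at every point. Its values at $z$ and $z'$ are uncorrelated whenever $\|\bar f^z(x)-\bar f^{z'}(x)\|>\zeta/2$ for some $x\in\mathcal L$.

Put $R=\Lambda+2$. The event that the perturbation is small is
$$\mathcal E=\Big\{\sup_z\big(|b(z)|+R\|c(z)\|\big)\le\zeta/8\Big\}.$$

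**Remark 3.** Given the first two parts of Assumption 5.1, the third holds for some $\zeta>0$ as soon as $w(x)\ge3n$ on $\mathcal L$. In particular, it holds if all the minimal sets are infinite. Otherwise, compactness of $\mathcal L\times Z^{3n-1}$ would give $x\in\mathcal L$ and $A\subseteq\bar F(x)$ with $|A|<3n$ and $A\preceq^l\bar F(x)$. Such a set contains every minimal element, which is a contradiction.

**Remark 4.** Perturbations satisfying Assumption 5.2 always exist. Take a continuous partition of unity $\chi_1,\dots,\chi_P$ on $Z$ such that, on each support, $\bar f^z(x)$ varies by at most $\zeta/2$ for every $x\in\mathcal L$. Put
$$(b(z),c(z))=\sum_k\sqrt{\chi_k(z)}\,(b_k,c_k),$$
where the $(b_k,c_k)\sim N(0,\sigma^2I_{n+1})$ are independent. By the Cauchy–Schwarz and Markov inequalities,
$$\mathbb P(\mathcal E)\ge1-128R^2P(n+1)\sigma^2/\zeta^2.$$
For $Z=[p]$, this includes the perturbation of Theorem 4.4.

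To build the merit function, fix a tolerance $\delta\in(0,\zeta]$ and set
$$X=\mathcal B(0,R),\quad L=\Lambda,\quad G=2\Lambda R,\quad Y=\Lambda R^2,\quad D=4\Lambda Y,\quad\tau=\delta/12.$$
On $\mathcal E$, we have $\|\nabla f^z\|\le G$ and $\|f^z\|\le Y$ throughout $X$.

Fix a $\tau$-net $\hat r_1,\dots,\hat r_q$ of $\mathcal B(0,Y)\subset\mathbb R^m$, with $q\le(3Y/\tau)^m$. Move its points along $e$ onto the boundary of $F(0)+K$:
$$r_j=\hat r_j+\vartheta_je,\qquad\vartheta_j=\min_z\Psi_e(f^z(0)-\hat r_j).$$
The $r_j$ have pairwise distances at most $D$, and $H(0)\le\theta(0)=0$. By (6), neither $a_j(x)$ nor $v_j(x)$ depends on the shifts $\vartheta_j$.

For $\eta\in(0,1]$, choose
$$s=\frac{\eta\sigma^3\kappa}{2304\,GR^4\ell\sqrt{nq}},\qquad\alpha=\frac{\kappa s}{3\sqrt q},\qquad\varrho=\frac\alpha{8\ell\sqrt n},\qquad\beta=\frac{\alpha\varrho}{32qn^{3/2}G}.$$
Then $\ell\beta\le\alpha\le1$, and the second test in (8) reads $W(y)\ge s$.

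---

**Algorithm 2. Finitely terminating method for (SOP)**

*Step 1.* **Initialization.** Set $x=0$.

*Step 2.* **Trial point.** If $\|v(x)\|>\alpha$, put $y=x$. Otherwise, draw $y$ uniformly from $x+[-\varrho,\varrho]^n$.

*Step 3.* **Descent.** If $\|v(y)\|>\alpha$, set $x\leftarrow y-v(y)/\ell$ and go to Step 2.

*Step 4.* **Stopping criterion.** If (8) holds, return $y$. Otherwise, keep $x$ and go to Step 2.

---

Each iteration requires at most $(2n+2)q$ minimizations of a scalar function over $Z$. We assume that these are performed exactly. For finite $Z$, they are simple comparisons.

**Lemma 5.3.** *On $\mathcal E$, if $x\in X$ and $H(x)\le\tau$, then $F(x)\preceq^lF(0)+5\tau e$ and $x\in\mathcal L$.*

*Proof.* Let $y\in F(0)$, and choose $j$ with $\|y-\hat r_j\|\le\tau$. Then $\vartheta_j\le\tau$, so $r_j\preceq y+2\tau e$. Since $\theta(x)\le3\tau$, some $z$ satisfies
$$f^z(x)\preceq r_j+3\tau e\preceq y+5\tau e.$$
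This proves the first assertion. Removing the perturbation gives $\bar F(x)\preceq^l\bar F(0)+(5\tau+\zeta/4)e$, and $5\tau+\zeta/4\le1$. ∎

The scenarios selected at $x$ depend on the perturbation. We handle this by conditioning on the whole image at $x$, which leaves enough randomness in the derivatives.

**Lemma 5.4.** *For every fixed $x\in\mathcal L$,*
$$\mathbb P\big(\mathcal E\cap\{W(x)<s\}\big)\le\big(24GR^3s^2/\sigma^3\big)^n.$$

*Proof.* Let $\pi(z)=b(z)+c(z)^\top x$. The process $\pi$ determines the scenarios $z_j=a_j(x)$ and the vectors $\lambda_j=\nabla\psi(f^{z_j}(x)-\hat r_j)$. We have
$$v_j(x)=\nabla\bar f^{z_j}(x)\lambda_j+c(z_j).$$
Condition on a path $\pi$ with $\sup_z|\pi(z)|\le\zeta/8$. Only such paths occur on $\mathcal E$, and for them $F(x)\subseteq\mathcal B(0,Y)$.

We first find $3n$ well-separated selected scenarios. Given $z\in Z$, choose $j$ with $\|f^z(x)-\hat r_j\|\le\tau$. Then
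$$\psi(f^{z_j}(x)-\hat r_j)\le\psi(f^z(x)-\hat r_j)\le\tau.$$
By (5), $f^{z_j}(x)\preceq f^z(x)+3\tau e$. Since $3\tau\le\zeta/4$, it follows that
$$\{\bar f^{z_j}(x):j\in[q]\}\preceq^l\bar F(x)+\tfrac\zeta2e.$$
Choose greedily a maximal set $J\subseteq[q]$ for which the points $\bar f^{z_j}(x)$, $j\in J$, have pairwise distances greater than $\zeta/2$. These points dominate $\bar F(x)+\zeta e$. Hence $|J|\ge3n$, and $J$ is determined by $\pi$.

Now fix a unit vector $u$, and consider the Gaussian process
$$\rho(z)=c(z)^\top u-\frac{u^\top x}{1+\|x\|^2}\,\pi(z).$$
It is uncorrelated with $\pi$, and hence independent of $\pi$. Its covariance is that of $b$, multiplied by
$$1-\frac{(u^\top x)^2}{1+\|x\|^2}\ge\frac1{R^2}.$$
By Assumption 5.2, the numbers $v_j(x)^\top u$, $j\in J$, are therefore conditionally independent Gaussians with standard deviations at least $\sigma/R$. They all lie in $[-2s,2s]$ with probability at most $(2Rs/\sigma)^{3n}$.

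Finally, fix an $(s/G)$-net of the unit sphere with at most $(3G/s)^n$ points. On $\mathcal E$, we have $\|v_j(x)\|\le G$. So $W(x)<s$ implies that some net point $u$ satisfies $|v_j(x)^\top u|\le2s$ for all $j$. A union bound finishes the proof. ∎

**Theorem 5.5.** *Let Assumptions 5.1 and 5.2 hold, and let $\delta\in(0,\zeta]$ and $\eta\in(0,1]$. With probability at least $\mathbb P(\mathcal E)-\eta$ over the perturbation, the following statements hold.*

*(i) Algorithm 2 stops almost surely. Its expected number of iterations, over its own random choices, is at most $8\ell GR/\alpha^2+2$.*

*(ii) If $y$ is its output, then (9) holds on $U=\mathcal B(y,\beta/(2\sqrt n))$. In particular, every interior point of $U$ is an exact strict local solution of (SOP).*

*(iii) $F(x)\preceq^lF(0)+\delta e$ for every $x\in U$.*

*For fixed $m$, the iteration bound and the numbers $q$, $1/\alpha$ and $1/\beta$ are polynomially bounded in $n$, $\Lambda$, $1/\delta$, $1/\sigma$ and $1/\eta$. These bounds do not involve the cardinality of $Z$.*

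*Proof.* The final assertions follow from the choice of the parameters.

Let $V=\{x\in\mathcal L:W(x)<s\}$. By Lemma 5.4 and Fubini's theorem,
$$\mathbb E[\mathbf 1_{\mathcal E}\operatorname{vol}V]\le(2R)^n(24GR^3s^2/\sigma^3)^n.$$
Markov's inequality gives
$$\mathbb P\Big(\mathcal E\cap\big\{\operatorname{vol}V>\tfrac14(2\varrho)^n\big\}\Big)\le4\Big(\frac{24GR^4s^2}{\sigma^3\varrho}\Big)^n=4\Big(\frac\eta4\Big)^n\le\eta.$$
From now on, fix a perturbation in $\mathcal E$ with $\operatorname{vol}V\le\frac14(2\varrho)^n$.

We show by induction that the current point satisfies $x\in X$ and $H(x)\le0$. By Lemma 5.3, these conditions imply $\|x\|\le\Lambda$. All points evaluated in the next iteration then lie in $X$.

A random trial point is drawn only if $\|v(x)\|\le\alpha$, and it satisfies $\|y-x\|\le\alpha/(8\ell)$. By Lemma 3.2(iv), every trial point therefore satisfies
$$H(y)\le H(x)+\frac{\alpha^2}{4\ell}\le\tau.$$
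In particular, $y\in\mathcal L$. A descent step from $y$ lowers $H$ by at least $\alpha^2/(2\ell)$. Thus every change of $x$ lowers $H(x)$ by at least $\alpha^2/(4\ell)$, which completes the induction. Since $H$ is $G$-Lipschitz on $X$, there are at most $4\ell GR/\alpha^2$ changes of $x$.

Call an iteration *idle* if it neither changes $x$ nor stops. In an idle iteration, $y$ is random and fails the second or third test in (8). The second test fails only if $y\in V$, which has probability at most $1/4$.

For the third test, restrict $g_j$ to a line through the sampling cube parallel to $\mathbf i_k$, and call the restriction $g$. Let $\Gamma(u)=g(u+\beta)-g(u)$, so that $|\Gamma|\le G\beta$. Then
$$\frac1{2\varrho}\int_{-\varrho}^{\varrho}\big[2g(u)-g(u+\beta)-g(u-\beta)\big]du=\frac1{2\varrho}\Big(\int_{-\varrho-\beta}^{-\varrho}\Gamma-\int_{\varrho-\beta}^{\varrho}\Gamma\Big)\le\frac{G\beta^2}\varrho.$$
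Since $\ell\le G/\varrho$, it follows that
$$\mathbb E\,E_\beta(y)\le\frac{2qnG\beta^2}\varrho=\frac14\cdot\frac{\alpha\beta}{4\sqrt n}.$$
As $E_\beta\ge0$, the third test fails with probability at most $1/4$.

Given the past, an iteration is thus idle with probability at most $1/2$. This proves (i). Proposition 3.3 gives (ii). Finally, $G\beta\le\tau$, so Lemma 5.3 gives, for $x\in U$,
$$F(x)\preceq^lF(y)+\tau e\preceq^lF(0)+6\tau e.$$
This proves (iii). ∎

**Remark 5.** For fixed $m$, the threshold $3n$ has the right order. Suppose that Assumption 2.4 holds and $pm\le n$. By [5, Theorem 3.5], every local weakly minimal solution satisfies $\sum_i\nabla f^i(x)\lambda_i=0$ for some $\lambda_i\in K^*$, not all zero. Normalize the multipliers by $\sum_i\lambda_i^\top e=1$. By strong convexity, $x$ is then a Lipschitz function of the multipliers, which range over a compact convex set of dimension $pm-1<n$. So the local solutions form a null set, whatever affine perturbation is added.

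## 6. Hard Instances

We now show that Theorem 4.4 needs both the perturbation and the restriction to local solutions.

Take a Boolean formula in conjunctive normal form with $n$ variables and $N$ nonempty clauses. Represent a literal by a vector $l=\pm\mathbf i_k$. It is true for an assignment $u\in\{\pm1\}^n$ when $l^\top u=1$.

Let $K=\mathbb R^2_+$ and $e=(1,1)^\top$. For each clause $j$ and each literal $l$ in it, put
$$\bar f^{j,l}(x)=\phi_l(x)\,e+j\,(1,-1)^\top,\qquad\phi_l(x)=\tfrac12\|x\|^2-l^\top x.$$
Assumption 2.4 holds with constant $2N$. Let $F$ be obtained by adding terms $(b_{j,l}+c_{j,l}^\top x)e$, where
$$|b_{j,l}|\le\xi,\qquad\|c_{j,l}\|\le\xi,\qquad0\le\xi\le(32n)^{-2}.$$

**Proposition 6.1.** *Let $F(x)\preceq^lF(0)$.*

*(i) If the formula is unsatisfiable, then $\|x\|\le1/(8n)$.*

*(ii) If it is satisfiable and $x$ is a global weakly minimal solution, then $\|x\|>1/(4n)$.*

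*(iii) If it is satisfiable, $\xi=0$, and $x$ is a local weakly minimal solution, then $\|x\|>1/(4n)$.*

*Proof.* Domination implies that, for each clause $j$, some pair $(j',l')$ satisfies
$$\phi_{l'}(x)+|j-j'|\le\xi(2+\|x\|).\tag{12}$$

(i) An assignment that agrees with the signs of $x$ falsifies some clause $j$. All literals of that clause satisfy $l^\top x\le0$. If $j'=j$, the left side of (12) is at least $\|x\|^2/2$. If $j'\ne j$, it is at least
$$\tfrac12\|x\|^2-\|x\|+1\ge\tfrac14\|x\|^2.$$
In both cases, $\|x\|^2\le4\xi(2+\|x\|)$, which gives $\|x\|\le1/(8n)$.

(ii) Let $u$ satisfy the formula. Its true literals have $\phi_l(u/n)=-1/(2n)$. If $\|x\|\le1/(4n)$, then $\phi_l(x)\ge-1/(4n)$ for all $l$. At either point, the perturbation changes these values by at most $2\xi$, and $4\xi<1/(4n)$. Hence $F(u/n)\prec^lF(x)$.

(iii) Suppose that $\|x\|\le1/(4n)$. If $x=0$, let $u$ be a satisfying assignment. If $x\ne0$, let $u=\operatorname{sign}(x)$. In the latter case, (12) and $\phi_{l'}\ge-1/2$ force $j'=j$, so every clause contains a literal with $l^\top x>0$.

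In both cases, each clause has a literal $l$ that minimizes $\phi_l(x)$ within the clause and satisfies $l^\top u=1$. For this literal,
$$\nabla\phi_l(x)^\top u=\|x\|_1-1<0.$$
Therefore $F(x+tu)\prec^lF(x)$ for all small $t>0$. ∎

An approximation with error at most $1/(20n)$ distinguishes the two cases. By (i) and (iii), it is NP-hard to approximate a local solution that dominates the initial point.

For a suitable inverse polynomial $\sigma$, a Gaussian perturbation obeys the bound $(32n)^{-2}$ with high probability. By (i) and (ii), a smoothed polynomial-time algorithm for global solutions that dominate the initial point would then give a randomized polynomial-time algorithm for satisfiability.

## 7. Conclusion

We have studied the cost of improving a given point to a local solution of (SOP), and have established:

1. a Newton method for finitely many smooth strongly convex functions which, after a Gaussian affine perturbation, needs with high probability only polynomially many steps plus $\log_2\log_2(1/\varepsilon)$, with no regularity assumption (Theorem 4.4);
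2. exact termination inside a ball of local solutions for perturbed problems with large minimal sets and a bounded level set, with domination up to a tolerance and a polynomial bound for fixed $m$ (Theorem 5.5);
3. hardness of the unperturbed local task and of the perturbed global task (Proposition 6.1).

The positive results concern the perturbed problem and assume exact arithmetic. The polynomials have high degree, and the parameter values were chosen for the proofs. We have not tested the algorithms numerically. The iterates of Algorithm 1 dominate the initial point, but consecutive iterates need not be comparable.

Two questions remain. The first is whether the dependence on $m$ in Theorem 5.5 can be made polynomial. The second concerns the upper set less relation. There the minimum over scenarios becomes a maximum, so ties can attract the iterates and the exchange argument of Lemma 4.2 does not apply. Other set relations are described in [4].
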